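# Spectral residual method for nonsymmetric linear systems of equations: Convergence is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The undamped spectral residual method, with the long Barzilai–Borwein steplength, solves every symmetric positive definite linear system. It is shown that, without symmetry, the same iteration can simulate an arbitrary computer program. There is a fixed matrix $A$, with real algebraic entries and positive definite symmetric part, such that no algorithm decides from a rational vector $b$ whether the method, run in exact arithmetic from the origin, solves $Ax=b$. It is not even possible to separate R-linear convergence from exponential divergence. For the same matrix, it is undecidable whether the line search of the DF-SANE algorithm ever rejects a trial point.

## 1 Introduction

We study the spectral residual method for the linear system of equations

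$$F(x)\equiv Ax-b=0, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ need not be symmetric. The undamped method is

$$x_{k+1}=x_k-\sigma_kF(x_k),\qquad \sigma_{k+1}=\frac{\langle s_k,s_k\rangle}{\langle s_k,y_k\rangle},$$

where $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Unless stated otherwise, $x_0=0$ and $\sigma_0=1$. The residuals $r_k=F(x_k)$ satisfy

$$r_{k+1}=(I-\sigma_kA)r_k,\qquad \sigma_{k+1}=\frac{\langle r_k,r_k\rangle}{\langle r_k,Ar_k\rangle}. \tag{2}$$

The steplength is due to Barzilai and Borwein [4]. For symmetric positive definite matrices, Raydan [18] proved convergence and Dai and Liao [7] proved that it is R-linear. Recently, Yang and Yuan [20] found the sharp worst-case rate, and Li, Jiang and Hong [14] used an attracting periodic orbit to exclude superlinear convergence on an open set of problems.

Iteration (2) is also the core of the algorithms SANE [13] and DF-SANE [12] for nonlinear systems, whose Jacobians are usually not symmetric. La Cruz, Martínez and Raydan [12, Section 5] singled out its behavior on nonsymmetric linear systems as the question to be settled before any theory of convergence orders. Dai, Liao and Li [8] treated systems with two unknowns. Positive definiteness of $A+A^t$ does not imply convergence: for $A=\left(\begin{smallmatrix}1&-a\\a&1\end{smallmatrix}\right)$, each step multiplies $\|r_k\|$ by $|a|$. One might still hope for a necessary and sufficient condition that can be checked from $A$ and $b$.

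In this paper we prove that no such condition exists. For every counter machine we construct a matrix $A$, with real algebraic entries and with $A+A^t$ positive definite, on which (2) carries out the computation of the machine in exact arithmetic. The input is encoded in a rational vector $b$. In particular, one can arrange that the method converges R-linearly if the machine halts, and diverges exponentially if it does not. A universal machine gives a single matrix for which convergence is undecidable. To our knowledge, this is the first result of this kind for Barzilai–Borwein methods.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the moduli, and $\mathbf e_j$ is the $j$-th coordinate vector.
- $\mathrm i$ is the imaginary unit.
- $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise.

## 2 The simulation strategy

Simulations of counter machines by systems with piecewise constant velocities are classical; see [3, 10]. Cycles of competing species were studied by May and Leonard [16], and their piecewise linear description in logarithmic variables is developed in [1]. Andrade, Frongillo and Piliouras [2] proved that replicator dynamics is Turing complete. Online gradient descent can simulate space-bounded computation [6]. In these works one may choose the vector field, the game or the training data.

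Here the only freedom is the matrix. Moreover, the factors $I-\sigma_kA$ commute, and the eigencomponents of $r_k$ interact through just one number per iteration. We overcome this by reserving most of the components for a *clock*, that is, an attracting periodic orbit of (2) with a long period. The other components are much smaller. They perturb the steplengths of the clock, and the perturbations change their growth rates. We show that this indirect interaction can be prescribed at will.

Two familiar ideas enter the construction. One is to fix the eigenvalues and design the inner product, as in [11]. The other is to obtain stability from leading principal minors and separated scales, as in [9].

The proof passes through the three models below.

**Counter machines.** A machine has finitely many states and finitely many counters with values in $\mathbb N$. Each state tests whether one counter is positive. Depending on the answer, the machine adds $-1$, $0$ or $1$ to each counter, keeping it nonnegative, and moves to a new state. The input $N$ is placed in the first counter, and the others start at zero. These machines can execute any program [17]. We let every machine run forever, a halting state being one that repeats itself. Some states are declared *marked*.

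**Leader dynamics.** There are $S$ *species* and a rational matrix $M=(M_{lj})$, with $0\le l\le S$, $1\le j\le S$ and $M_{jj}=0$. We write $h\to j$ if $M_{jh}>0>M_{hj}$. A *configuration* is a triple $(h,j,u)$ such that $h\to j$, $u\in\mathbb R^S$, $u_h=u_j=0$, and the other entries of $u$ are positive. We call $j$ the *leader* and $u_l$ the *depth* of species $l$.

During a *phase*, each depth $u_l$ moves with velocity $-M_{lj}$. A real *output* $o$, which is zero before the first phase, moves with velocity $M_{0j}$. The phase ends when a positive depth $u_i$ reaches zero. Its duration and final depths are

$$\tau=u_i/M_{ij},\qquad u'_l=u_l-\tau M_{lj}.$$

The phase is *$\Delta$-clean* if $j\to i$ and, for some $\Delta'\ge\Delta$, all the numbers $u_l$ ($l\ne h,j$) and $u'_l$ ($l\ne j,i$) lie in $[\Delta',\Delta'^4]$. The next configuration is then $(j,i,u')$. A *$C$-run* is a succession of phases in which, before every phase, each positive depth may be altered arbitrarily by at most $C$.

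**Lotka–Volterra sequences.** For $X\in\mathbb C^S$, define

$$\Phi_0(X)=\sum_{j}M_{0j}\operatorname{Re}X_j,\qquad \Phi_l(X)=1+\sum_j(M_{lj}-1)\operatorname{Re}X_j-\mathrm i\operatorname{Im}X_l\quad(l\ge1).$$

Thus $\Phi_l(\mathbf e_j)=M_{lj}$ for all $l\ge0$. A sequence $(X(t),Y(t))\in\mathbb C^S\times\mathbb R$ is *$\vartheta$-accurate with step $\varepsilon\in(0,\vartheta]$* if, for as long as $\|X(t)\|_1\le2$,

$$X_l(t+1)=X_l(t)\,e^{\varepsilon(\Phi_l(X(t))+\psi_l(t))},\qquad Y(t+1)=Y(t)+\varepsilon\big(\Phi_0(X(t))+\psi_0(t)\big), \tag{3}$$

where

$$|\psi_l(t)|\le\vartheta\Big(\min_j\|X(t)-\mathbf e_j\|_1+E_t\Big),\qquad E_t\ge0,\qquad\sum_tE_t\le1. \tag{4}$$

Apart from a summable term, the error must vanish at the points $\mathbf e_j$. This is essential, because the phases will become arbitrarily long.

## 3 Model dynamics and counter machines

We first show that leader dynamics can compute in spite of bounded errors. Given a machine and an input, let $\varsigma_p=-1$ if the state reached after $p+1$ moves is marked, and $\varsigma_p=1$ otherwise.

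**Proposition 1.** *For every counter machine there exist a matrix $M$, with $|M_{lj}|\le1/4$, a pair $h\to j$ and an integer $L$ with the following property. Given $C,\Delta>0$, one can compute from the input $N$ a configuration $(h,j,u)$ and an integer $B_0\ge1$ such that every $C$-run from this configuration satisfies:*

1. *All the phases are $\Delta$-clean. They form rounds $p=0,1,\ldots$ of $L$ phases, and every species leads in every round.*
2. *With $B_p=40^pB_0$, round $p$ has duration $O(B_p)$.*
3. *At the end of round $p$ we have $\varsigma_p\,o\ge B_p$. If $\varsigma_p=\varsigma_{p-1}$, this holds throughout round $p$.*

*The implied constant does not depend on $N$, $p$ or the run.*

*Proof.* We first write a program for real registers. Its instructions have the form

$$u_R\leftarrow u_R+c_R\min_{R'\in\mathcal R}u_{R'}\quad\text{for all registers }R, \tag{5}$$

where $\mathcal R$ consists of one or two registers, the $c_R$ are integers, and $c_R\ge0$ for $R\in\mathcal R$. We denote this instruction by $(\mathcal R,c)$.

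*Step 1: one move of the machine.* We use the following integer variables: the counters, an indicator $s_\ell$ for each state $\ell$, the indicator $f$ of the marked states, and temporary variables $e_{\ell0},e_{\ell1}$, which are initially zero. If state $\ell$ tests the counter $n_\ell$, add

$$[s_\ell\ge1]+[n_\ell\ge1]-1\ \text{ to }e_{\ell1},\qquad[s_\ell\ge1]-[n_\ell\ge1]\ \text{ to }e_{\ell0}.$$

After doing so for all $\ell$, exactly one temporary variable equals $1$, and it identifies the move to be made. The others equal $0$ or $-1$. Make the move by adding integer multiples of the brackets $[e_{\ell0}\ge1]$ and $[e_{\ell1}\ge1]$ to the counters, the $s_\ell$ and $f$. Finally, erase the temporary variables. Apart from the erasure, every operation adds to a variable $y$ an integer $c$, or $c[y'\ge1]$ with $y'\ne y$.

*Step 2: the registers.* Take one register for each variable, a baseline register $\mathsf B$ and a unit register $\mathsf U$. Write $v_R=u_R-u_{\mathsf B}$ and $U=v_{\mathsf U}$. The value of a variable $y$ is represented by

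$$|v_y/U-(3y-1)|\le1/2. \tag{6}$$

For $y\neq\mathsf B$, the operation $v_y\leftarrow v_y+c\min_{\mathcal R}v_R$ is performed by the two instructions $(\mathcal R,c\mathbf e_y)$ and $(\{\mathsf B\},-c\mathbf e_y)$. The one with the positive coefficient goes first. We allow $y\in\mathcal R$ only if $c>0$. By (6),

$$U[y'\ge1]=\min\{v_{y'},v_{\mathsf U}\}-\min\{v_{y'},v_{\mathsf B}\},$$

and the arguments of each minimum differ by at least $U/2$. Thus all the additions of Step 1 are available. A round consists of the following.

- Perform the additions of Step 1.
- Multiply $U$, and $v_y$ for every nontemporary $y$, by $20$. Then subtract $U$ from $v_y$ for every temporary $y$.
- Execute $(\{R\},0)$ for every register $R$.
- Execute $T$ copies of the *test* $(\{\mathsf B,f\},0)$.
- Add $39u_{\mathsf B}$ to all the registers, using one instruction.

Here $T=10^4g_0$, where $g_0$ is the number of the other instructions. Let $g=g_0+T$.

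Start with $U=U_0$, $u_{\mathsf B}=B_0=U_0^3$ and $v_y=(3y-1)U_0$, where $U_0$ is a large fixed multiple of $N+1$. Suppose that each instruction is executed with errors $O(1)$. Then, at the beginning of round $p$,

$$U=20^p(U_0+O(1)),\qquad u_{\mathsf B}=B_p+O(40^p).$$

We check (6) by induction. For a nontemporary variable, the error in $v_y/U$ grows by $O((N+p+1)/(20^pU_0))$ in round $p$. The sum of these quantities is as small as we wish. A temporary variable satisfies $|v_y|\le5U$ before $U$ is multiplied by $20$. After the subtraction it represents $0$, with an error of at most $1/4$ plus an arbitrarily small amount. This proves (6).

It follows that every minimum evaluated in round $p$ equals

$$B_p+O((N+1)\,40^pU_0)=B_p(1+O(1/U_0)), \tag{7}$$

and that the registers stay between $B_p/2$ and $O(B_p)$.

*Step 3: the species.* Number the instructions $(\mathcal R_\nu,c_\nu)$, $\nu=1,\ldots,g$. The species are the registers, one species $\mathsf H$, and two species $\mathsf P_\nu,\mathsf Q_\nu$ for each instruction. Their subscripts are taken cyclically. The table gives the velocities of the depths; those not listed are zero.

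| Leader | Velocity $-1$ | Other velocities |
|---|---|---|
| $\mathsf P_\nu$ | every $R\in\mathcal R_\nu$ | $1$ for $\mathsf H$; $39(g+\nu)$ for $\mathsf Q_{\nu-1}$ |
| any register | every $\mathsf Q_\nu$ | $1$ for every $\mathsf P_\nu$ |
| $\mathsf Q_\nu$ | $\mathsf H$ | $c_{\nu R}+[R\in\mathcal R_\nu]$ for each register $R$; $39(g+\nu)$ for $\mathsf P_\nu$ |
| $\mathsf H$ | every $\mathsf P_\nu$ | $1$ for every $\mathsf Q_\nu$ |

The output has velocity $-1$ when $\mathsf B$ leads, $1$ when $f$ leads, and $0$ otherwise. The table gives

$$\mathsf H\to\mathsf P_\nu\to R\to\mathsf Q_\nu\to\mathsf H\qquad\text{for }R\in\mathcal R_\nu.$$

Let $\Theta$ be a variable with velocity $1$ when $\mathsf H$ leads, $-1$ when a register leads, and $0$ otherwise. Define the *alarm* of $\mathsf P_\nu$ as its depth plus $\Theta$, and that of $\mathsf Q_\nu$ as its depth minus $\Theta$. Alarms change only through the errors and the velocities $39(g+\nu)$. Put $\pi(p,\nu)=(g+\nu)B_p$. In lexicographic order these numbers increase, with gaps of at least $B_p$.

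We claim that instruction $\nu$ of round $p$ starts from a configuration $(\mathsf H,\mathsf P_\nu,u)$ with two properties. First, the depths of the registers are as in Step 2. Second, up to errors of at most $B_p/10$, the alarms of $\mathsf P_\nu,\mathsf P_{\nu+1},\ldots$ are the $g$ consecutive terms that begin with $\pi=\pi(p,\nu)$, and so are the alarms of $\mathsf Q_{\nu-1},\mathsf Q_\nu,\ldots$. The initial configuration is defined by these conditions without errors, with $\Theta=\pi(0,1)$.

Let $\pi^+$ be the term that follows $\pi$. The next four phases are these.

- $\mathsf P_\nu$ leads for the time $\tau=\min_{\mathcal R_\nu}u_R$. The depth of $\mathsf H$ becomes $\tau$. By (7), the alarm of $\mathsf Q_{\nu-1}$ moves to approximately $\pi(p+1,\nu)$.
- The minimizing register leads while $\Theta$ moves from approximately $\pi$ to approximately $-\pi^+$. Its successor is $\mathsf Q_\nu$, which now has the smallest alarm among the $\mathsf Q$'s.
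- $\mathsf Q_\nu$ leads for the time $\tau+O(1)$. This completes (5), with errors $O(1)$. No other register reaches zero, since its initial and final depths are positive. The alarm of $\mathsf P_\nu$ moves to approximately $\pi(p+1,\nu)$.
- $\mathsf H$ leads until $\Theta$ is approximately $\pi^+$. Its successor is $\mathsf P_{\nu+1}$.

By (7), the total error accumulated in an alarm through round $p$ is $O(B_p/U_0)$. This proves the claim, and item 2 follows. At the ends of these phases, every depth that is required to be positive lies between $\Delta'=20^pU_0/5$ and $O(B_p)$. For large $U_0$ the upper bound is less than $\Delta'^4$. This gives item 1, with $L=4g$.

*Step 4: the output.* In a test of round $p$, the minimizing register is $\mathsf B$ if $\varsigma_p=-1$ and $f$ if $\varsigma_p=1$. It leads for a time between $2gB_p$ and $4gB_p$. Any other phase led by a register lasts at most $100gB_p$.

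Hence the tests add between $2TgB_p$ and $4TgB_p$ to $\varsigma_po$. The other instructions move $o$ by at most $TgB_p/100$ in total, and all the earlier rounds by at most $5TgB_p/39$. So $\varsigma_po\ge TgB_p$ at the end of the round. If $\varsigma_p=\varsigma_{p-1}$, then throughout the round

$$\varsigma_po\ge TgB_p(1/40-1/100)\ge B_p.$$

Finally, divide all the velocities by a large integer to obtain $|M_{lj}|\le1/4$. This only rescales the durations. □

The next proposition says that an accurate Lotka–Volterra sequence follows a run.

**Proposition 2.** *Let $M$, with $|M_{lj}|\le1/4$, and $L$ be given. There exists $C>0$ such that the following holds for all sufficiently small $\vartheta$ and sufficiently large $\Delta$. Assume that every $C$-run from $(h,j,u)$ satisfies item 1 of Proposition 1. Let $(X,Y)$ be $\vartheta$-accurate with step $\varepsilon$, and assume that*

$$\begin{gathered}0.4<|X_h(0)|<0.5<|X_j(0)|<0.6,\qquad|\arg X_l(0)|<\vartheta\ \text{ for all }l,\\ \big|\log|X_l(0)|+u_l\big|<1\ \text{ for }l\ne h,j.\end{gathered} \tag{8}$$

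*Then $\|X(t)\|_1\le2$ for all $t$. Moreover, $[0,\infty)$ splits into consecutive intervals $[t_0,t_1]$ with integer endpoints, one for each phase of some $C$-run. If the phase has leader $j$ and duration $\tau$, then*

$$|\varepsilon(t_1-t_0)-\tau|\le C,\qquad|Y(t)-Y(t_0)-\varepsilon(t-t_0)M_{0j}|\le C\quad(t_0\le t\le t_1). \tag{9}$$

*Proof.* Let $\mu$ be the least nonzero $|M_{lj}|$, and let $\alpha=\sqrt\mu/10$. Write $a_l=|X_l|$ and $s=\sum_l a_l$. The implied constants below depend only on $M$.

If $s\le2$ and all the arguments lie in $[-\alpha,\alpha]$, then, for small $\vartheta$,

$$\Big|\frac1\varepsilon\log\frac{a_l(t+1)}{a_l(t)}-\Big(1-s+\sum_{l'}M_{ll'}a_{l'}\Big)\Big|\le\frac\mu{20}, \tag{10}$$

$$|\arg X_l(t+1)|\le|\arg X_l(t)|+\varepsilon|\psi_l(t)|. \tag{11}$$

The second inequality holds because $\operatorname{Im}\Phi_l=-a_l\sin\arg X_l$. By (10), $s$ increases when $s\le2/3$ and decreases when $s\ge3/2$. Since $\varepsilon$ is small, $s$ stays in $[1/2,2]$ while the arguments stay in $[-\alpha,\alpha]$.

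Suppose that at time $t_0$ we have $s\in[1/2,2]$, $a_h\le a_j\le2a_h$, and $|\arg X_l|\le\alpha/2$ for all $l$. Suppose also that the depths $u_l=-\log a_l(t_0)$, $l\ne h,j$, start a clean phase with parameter $\Delta'\ge\Delta$, duration $\tau$ and successor $i$. Define

$$I(t)=\varepsilon\sum_{t_0\le t'<t}\|X(t')-\mathbf e_j\|_1.$$

Let $t_1$ be the first time at which $a_i\ge a_j$ or $I>700/\mu$. By (4) and (11), the moduli of the arguments increase by $O(\vartheta)$ up to time $t_1$. So the preceding estimates remain valid until then. Since $\Phi_l(\mathbf e_j)=M_{lj}$, summing (3) gives the second inequality in (9), and

$$-\log a_l(t)=u_l-\varepsilon(t-t_0)M_{lj}+O(1)\qquad(t_0\le t\le t_1). \tag{12}$$

Taking $l=i$ shows that $\varepsilon(t_1-t_0)\le\tau+O(1)=O(\Delta'^4)$.

For large $\Delta$, cleanness and (12) imply that $a_l\le e^{-\Delta'/3}$ if $l\ne h,j,i$. The same bound holds for $a_i$ in the first part of the interval, where $\varepsilon(t-t_0)\le\tau/2$, and for $a_h$ in the remaining part. Since $h\to j$, (10) shows that $\log(a_h/a_j)$ decreases by at least $\varepsilon\mu/4$ per step in the first part. Since $j\to i$, $\log(a_i/a_j)$ increases by at least $\varepsilon\mu/4$ per step in the second part, and it is negative before $t_1$.

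Therefore $a_j\ge1/5$ for $t_0\le t<t_1$. Writing $\Sigma=\sum_{l\ne j}a_l$ and summing two geometric series, we also obtain

$$\varepsilon\sum_{t_0\le t<t_1}\Sigma(t)\le18/\mu+O(\Delta'^4e^{-\Delta'/3})\le19/\mu.$$

Let $w=\log X_j$. We have $|\Phi_j-(1-e^w)|\le5\Sigma/4$. The number $(e^w-1)/w=\int_0^1e^{\beta w}d\beta$ has real part at least $1/6$ and modulus at most $2$. Thus, for small $\vartheta$,

$$|w(t+1)|\le(1-\varepsilon/8)|w(t)|+\varepsilon(2\Sigma(t)+E_t).$$

Since $|w(t_0)|\le2$, summation gives

$$\varepsilon\sum_{t_0\le t<t_1}|w(t)|\le8(3+38/\mu). \tag{13}$$

Consequently, $I(t_1)\le19/\mu+16(3+38/\mu)<700/\mu$. So the interval ends because $a_i\ge a_j$, and $a_j\le a_i\le2a_j$ at time $t_1$. Now (12) with $l=i$ gives the first inequality in (9). For the other $l$ it gives $-\log a_l(t_1)=u'_l+O(1)$. We choose $C\ge1$ larger than these implied constants, so that the new depths continue a $C$-run.

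It remains to control the arguments over many phases. Since $\varepsilon(t_1-t_0)\ge\Delta$, (13) shows that $|w|=O(1/\Delta)$ at some time in the interval. By (11), $|\arg X_j(t_1)|=O(1/\Delta+\vartheta)$. Each species leads at least once in any $2L$ consecutive phases. Hence all the arguments are $O(1/\Delta+L\vartheta)$ at the start of every phase. This is at most $\alpha/2$, and the induction is complete. □

## 4 Construction of the matrix

We now realize (3)–(4) by iteration (2). Let

$$m=3S+4,\quad D=4m-1,\quad d=2m+1,\quad d'=d+2S+1,\quad\theta_a=2\pi a/D,\quad\omega=e^{\mathrm i\theta_1}.$$

The *clock indices* are the integers $a$ with $|a|\le m$. The *data indices* are $\pm(2m-l)$, $l=1,\ldots,S$. Let $V$ be the real space of complex vectors $v=(v_a)$, with these indices, such that $v_{-a}=\bar v_a$. We write $v=(c,z)$, where $c$ is the clock part and $z_l=v_{2m-l}$. The vector with all $c_a=1$ and $z=0$ is denoted by $\mathbf1$.

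Let $\Omega=\operatorname{diag}(\omega^a)$ and $Z=\operatorname{diag}(\lambda_a)$, where $\lambda_a$ is close to $\omega^a$ and $\lambda_{-a}=\bar\lambda_a$. Given a real quadratic form $H(v)=\sum H_{aa'}v_av_{a'}$ on $V$, with $H_{aa'}=H_{a'a}$, define

$$G(v,v')=\sum\frac{2H_{aa'}}{\lambda_a+\lambda_{a'}}v_av'_{a'}.$$

The denominators do not vanish, since $D$ is odd. We have $G(v,Zv)=H(v)$. Our form $H$ will be close to $H_0(v)=\sum_a\cos\theta_a|v_a|^2$, so $G(v,v)$ will be close to $\sum_a|v_a|^2$.

For $\eta>0$ and a real $\zeta$ close to $-1$, give the real space $\mathbb C\times V$ the squared norm $|w|^2+\eta G(v,v)$, and define

$$A(w,v)=(\mathrm iw,Zv)-\zeta(w,v).$$

The quadratic form of $A$ is $|\zeta||w|^2+\eta(H(v)+|\zeta|G(v,v))$. It is positive definite because $1+\cos\theta_a>0$ for all $a$. In an orthonormal basis, $A$ is therefore a real matrix with positive definite symmetric part.

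Leave $\sigma_0$ free for the moment. Put $\rho_k=\zeta+1/\sigma_k$ and $r_k=(w_k,(-1)^k|w_k|v^k)$. Iteration (2) becomes

$$v^{k+1}=\frac{(Z-\rho_kI)v^k}{\sqrt{1+\rho_k^2}},\qquad\rho_{k+1}=\frac{\eta H(v^k)}{1+\eta G(v^k,v^k)},\qquad|w_{k+1}|=\frac{\sqrt{1+\rho_k^2}}{\rho_k-\zeta}|w_k|. \tag{14}$$

Define

$$\Gamma(\lambda,\rho)=\log(1-\rho/\lambda)-\tfrac12\log(1+\rho^2),\qquad R(\lambda)=\log(\lambda^D)+\sum_{k=0}^{D-1}\Gamma(\lambda,\rho_k),$$

with $|\zeta|^D$ in place of $\lambda^D$ when $\lambda=\zeta$. All the logarithms are taken near $1$. A cycle of $D$ iterations multiplies $v_a$ by $e^{R(\lambda_a)}$ and $|w|$ by $e^{-R(\zeta)}$. We call the values of $R$ the *rates*. Observe that

$$-\partial_\rho\Gamma(\lambda,\rho)=\sum_{j\ge1}\rho^{j-1}\varphi_j(\lambda),\qquad\varphi_j(\lambda)=\lambda^{-j}-\operatorname{Re}\mathrm i^j.$$

We need two technical lemmas.

**Lemma 1.** *Let $\Lambda$ consist either of the $e=d$ clock points $\omega^a$, or of the $e=d'$ points formed by all the clock and data points and $-1$. Then $\varphi_1,\ldots,\varphi_e$ form a real basis of the functions on $\Lambda$ that commute with conjugation. This remains true if the points are moved slightly, preserving conjugation. The $j$-th coordinate of $-\partial_\rho\Gamma(\cdot,\rho)$ in this basis is $\rho^{j-1}+O(\rho^e)$.*

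*Proof.* Suppose that $\sum\alpha_j\varphi_j=0$ with real $\alpha_j$. The polynomial $P(x)=\sum\alpha_j(x^j-\operatorname{Re}\mathrm i^j)$ vanishes at the reciprocals of the points of $\Lambda$. Hence $P=\alpha_eq$, where $q(x)=\prod_{\lambda\in\Lambda}(x-\lambda^{-1})$. Also, $\operatorname{Re}P(\mathrm i)=0$.

Since $(\mathrm i-\omega^a)(\mathrm i-\omega^{-a})=-2\mathrm i\cos\theta_a\ne0$, the number $q(\mathrm i)$ is a nonzero real multiple of $(\mathrm i-1)\mathrm i^m$ in the first case and of $\mathrm i^{m+S}=1$ in the second. Its real part is nonzero, so $P=0$. The other assertions follow from continuity and the expansion above. □

**Lemma 2.** *Let $f^1,\ldots,f^e\in\mathbb R^D$ be linearly independent, with $\sum_kf^1_k>0$. There exists $\hat h\in\mathbb Q^D$ such that all the leading principal minors of $\big(\sum_k\hat h_k^{\,j-1}f^i_k\big)_{j,i=1}^e$ are positive.*

*Proof.* Subtracting multiples of $f^1$, we may assume that $f^2,\ldots,f^e$ have sum zero. By Gaussian elimination, there are distinct indices $k_1,\ldots,k_{e-1}$ such that $\Delta_j=\det(f^{i+1}_{k_p})_{p,i\le j}\ne0$ for all $j<e$. If $\hat h$ is supported on $k_1,\ldots,k_j$, the minor of order $j+1$ equals

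$$\Big(\sum_kf^1_k\Big)\Delta_j\prod_{p\le j}\hat h_{k_p}\prod_{p<p'\le j}(\hat h_{k_{p'}}-\hat h_{k_p}).$$

Start with $\hat h=0$ and choose $\hat h_{k_1},\hat h_{k_2},\ldots$ in turn. Take each one small enough to keep the previous minors positive, with the sign that makes the new minor positive. □

**Choice of the quadratic form.** Associate with $H$ the numbers and linear functionals

$$h_k=H(\Omega^k\mathbf1),\qquad L_k\xi=\frac d{ds}H(\Omega^k(\mathbf1+s\xi))\Big|_{s=0}\qquad(0\le k<D),$$

where $\xi$ is a clock vector. Consider first, for a small rational $\gamma>0$,

$$H_1=H_0+\gamma\operatorname{Re}\Big(\sum_{a=1}^{m-1}(c_{a+1}c_{a-1}-c_a^2)+c_{-m}c_{1-m}-c_m^2\Big).$$

Since $1-2m\equiv2m\pmod D$, all the $h_k$ of this form equal $\bar h=\sum_{|a|\le m}\cos\theta_a>0$, and

$$L_k\xi=2\sum_{|a|\le m}\cos\theta_a\operatorname{Re}\xi_a+\gamma\operatorname{Re}\Big(\sum_{a=1}^{m-1}\omega^{2ak}(\xi_{a+1}+\xi_{a-1}-2\xi_a)+\omega^{2mk}(\xi_{-m}+\xi_{1-m}-2\xi_m)\Big).$$

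The map $\xi\mapsto(L_k\xi)_k$ is injective. Indeed, the frequencies $0,\pm2,\ldots,\pm2m$ are distinct modulo $D$. So, if all $L_k\xi$ vanish, then $\xi_a=\xi_0+ax$ for $0\le a\le m$, where $(2m-1)\bar x=2mx$. This gives $x=0$, and then $2\bar h\xi_0=0$. Moreover, $\sum_kL_k\varphi_1=2D\sum_{|a|\le m}\cos^2\theta_a>0$.

There are $S+2$ odd integers $\kappa$ in $[m+S-1,2m-3]$. None is congruent to a frequency listed above. Let $f^{d+1},\ldots,f^{d'}$ be $2S+1$ of the corresponding vectors $(\cos k\theta_\kappa)_k$ and $(\sin k\theta_\kappa)_k$, and let $W$ be their span. Together with $f^i=(L_k\varphi_i)_k$, $i\le d$, they satisfy the hypotheses of Lemma 2. Let $\hat h$ be given by that lemma.

Every residue modulo $D$ is a sum of two clock indices. So there is a form $H_2(c)$, with algebraic coefficients, such that $H_2(\Omega^k\mathbf1)=\hat h_k$. Replace $H_1$ by $H_1+\delta H_2$, with a small rational $\delta>0$, and update $h_k$, $L_k$ and $f^1,\ldots,f^d$ accordingly. Then all the leading principal minors $K_1,\ldots,K_{d'}$ of

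$$K=\Big(\sum_kh_k^{j-1}f_k^i\Big)_{j,i=1}^{d'} \tag{15}$$

are positive. In fact, $h_k=\bar h+\delta\hat h_k$. Row operations show that $\delta^{-j(j-1)/2}K_j$ tends to the corresponding minor in Lemma 2 as $\delta\to0$. We now fix $\gamma$ and $\delta$.

It remains to couple the data to the clock. If $a=2m-l$ and $\kappa$ is as above, both $\kappa-a$ and $\kappa+a-D$ are clock indices. For $\alpha,\alpha'\in\mathbb C$, the form $\operatorname{Re}(\alpha c_{\kappa-a}z_l+\alpha'c_{\kappa+a-D}\bar z_l)$ takes the value $\operatorname{Re}(\omega^{\kappa k}(\alpha z_l+\alpha'\bar z_l))$ at $\Omega^k(\mathbf1+(0,z))$. Thus every real-linear map $\Psi:\mathbb C^S\to W$ determines a form $H_\Psi$, bilinear in $(c,z)$ and linear in $\Psi$, such that

$$H_\Psi(\Omega^k(\mathbf1+(0,z)))=(\Psi z)_k.$$

Our form is $H=H_1+\delta H_2+H_\Psi$. We write $y=(c,\rho)$ for the variables of the clock. The *cycle map* takes $(y,z)$ at iteration $0$ of (14) to its value at iteration $D$.

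The next proposition says that the clock is stable, and that it transmits any prescribed linear interaction between the data.

**Proposition 3.** *For every sufficiently small rational $\eta>0$ there exist algebraic numbers $\lambda_a=\omega^a+O(\eta)$ and $\zeta=-1+O(\eta)$, and a fixed point $(y_*,0)$ of the cycle map at which all the rates vanish. They do not depend on $\Psi$, and they have the following properties.*

1. *The derivative at $y_*$ of the cycle map restricted to $z=0$ has spectral radius less than $1$.*
2. *For $z\in\mathbb C^S$, let $(\dot y,z)$ be the unique fixed vector of the linearized cycle map. Let $J_\Psi z\in\mathbb R\times\mathbb C^S$ be the derivative in this direction of*
$$\mathbf R=\big(-R(\zeta),R(\lambda_{2m-1}),\ldots,R(\lambda_{2m-S})\big).$$
*Then $\Psi\mapsto J_\Psi$ is a linear bijection onto the space of real-linear maps $\mathbb C^S\to\mathbb R\times\mathbb C^S$.*

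*Proof.* Set $v^0=\mathbf1$. Consider the equations $\rho_D=\rho_0$ and $R(\lambda_a)=0$, $|a|\le m$, in the unknowns $\rho_0$ and $\lambda_a$. At $\eta=0$ they have the solution $\rho_0=0$, $\lambda_a=\omega^a$, with a nonsingular block triangular Jacobian. The implicit function theorem gives a periodic orbit, along which $\rho_k$ takes values

$$\bar\rho_{k+1}=\eta h_k+O(\eta^2).$$

The data eigenvalues and $\zeta$ are then determined by $R=0$ in the same way. After the rates are exponentiated, these are isolated solutions of semialgebraic systems with algebraic coefficients. Hence they are algebraic.

Linearize (14) along this orbit. Let $\xi^k$ be the variation of $(\log c_a^k)_a$, let $\beta_k$ be that of $\rho_k$, and let $z$ be that of the initial data. Then

$$\begin{aligned}\xi_a^{k+1}&=\xi_a^k+\partial_\rho\Gamma(\lambda_a,\bar\rho_k)\beta_k,\\ \beta_{k+1}&=\eta\big(L_k\xi^k+(\Psi z)_k+O(\eta)(\|\xi^k\|+\|\Psi\|\|z\|)\big).\end{aligned} \tag{16}$$

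The terms that involve $z$ are linear in $\Psi$, and the others do not depend on $\Psi$.

To prove item 1, take $z=0$. The derivative in question is similar to the map $(\xi^1,\beta_0)\mapsto(\xi^{D+1},\beta_D)$, whose matrix is $\operatorname{diag}(I,0)+O(\eta)$. So it has one eigenvalue $O(\eta)$, and a complementary invariant subspace on which $\beta_0=O(\eta)\|\xi^1\|$. On this subspace $\xi^k=\xi^1+O(\eta)\|\xi^1\|$ for $0\le k\le D$. By (16) and Lemma 1, the map on this subspace, written in the basis $\varphi_1,\ldots,\varphi_d$, is $I-Q$, where

$$Q=\operatorname{diag}(\eta,\eta^2,\ldots,\eta^d)(K'+O(\eta))$$

and $K'$ is the leading $d\times d$ block of (15). With $K_0=1$,

$$\det(xI-Q)=\sum_{j=0}^d(-1)^j\eta^{j(j+1)/2}(K_j+O(\eta))x^{d-j}.$$

For $1\le j\le d$, substitute $x=\eta^jx'$ and divide by the lowest power of $\eta$. The limit polynomial is $\pm x'^{\,d-j}(K_{j-1}x'-K_j)$. Therefore the eigenvalues of $Q$ are $\eta^j(K_j/K_{j-1}+o(1))$. Since the minors are positive, item 1 follows.

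The map $\Psi\mapsto J_\Psi$ is linear between spaces of the same dimension. Suppose that $J_\Psi=0$. Given $z$, the periodic solution of (16) satisfies

$$\sum_{k=0}^{D-1}\partial_\rho\Gamma(\lambda,\bar\rho_{k+1})\beta_{k+1}=0$$

at all $d'$ points $\lambda$. At the clock eigenvalues this follows from periodicity, and at the others from $J_\Psi z=0$. Also, $\xi^k=\xi^0+O(\eta)(\|\xi^0\|+\|\Psi\|\|z\|)$. Take the $j$-th coordinate in the second basis of Lemma 1 and divide by $\eta^j$. We obtain

$$\sum_kh_k^{j-1}\big(L_k\xi^0+(\Psi z)_k\big)=O(\eta)(\|\xi^0\|+\|\Psi\|\|z\|),\qquad j=1,\ldots,d'.$$

Since $K$ is nonsingular,

$$\|\xi^0\|+\|\Psi z\|=O(\eta)(\|\xi^0\|+\|\Psi\|\|z\|).$$

This holds for every $z$, so $\Psi=0$ if $\eta$ is small. □

A first-order match is not enough for (4). We now correct the parameters so that the rates at the points $\mathbf e_j$ are exact.

**Proposition 4.** *Let $M$, $\vartheta>0$ and $\bar X\in\mathbb C^S$, with $\|\bar X\|_1<2$, be given. The construction above yields a matrix $A$ with real algebraic entries and positive definite symmetric part, a step $\varepsilon$, an algebraic number $\upsilon>0$ and a clock vector $\bar c$ with the following property. If $\sigma_0=1$, $w_0\neq0$, and $v^0$ is sufficiently close to $(\bar c,\upsilon\bar X)$, then*

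$$X(t)=z^{Dt}/\upsilon,\qquad Y(t)=\log|w_{Dt}|$$

*is $\vartheta$-accurate with step $\varepsilon$. If $\|X(t)\|_1\le2$ for all $t$, then $\sigma_k\in[1/2,2]$ and $\log\|r_k\|=Y(\lfloor k/D\rfloor)+O(1)$ for all $k$.*

*Proof.* Fix $\eta$. By Proposition 3, for any $\chi>0$ there exists $\Psi_*$ such that $J_{\Psi_*}X=\chi(\Phi(X)-\Phi(0))$. Fix a rational $\chi$ so small that the inner product and the quadratic form of $A$ remain positive definite. Let the data eigenvalues depend on a parameter $\varepsilon$, by requiring that their rates at $(y_*,0)$ equal $\varepsilon$. This does not affect the clock when $z=0$.

We use the center manifold theorem for maps [15, Theorem 2.1]. If the derivative of a smooth map at a fixed point has all its eigenvalues inside the unit disk or equal to $1$, there is a locally invariant $C^2$ manifold tangent to the generalized eigenspace of $1$.

Apply this to the cycle map, with $\varepsilon$ and $\Psi$ adjoined as constant variables. Near $(z,\varepsilon,\Psi)=(0,0,\Psi_*)$ we obtain an invariant graph $y=\Upsilon(z,\varepsilon,\Psi)$. In a suitable norm, a cycle contracts $y-\Upsilon(z,\varepsilon,\Psi)$ by a fixed factor less than $1$. This follows from item 1 of Proposition 3, because the derivative of the new $z$ with respect to $y$ is $O(\|z\|)$. In particular, the graph contains all nearby fixed points, and $\Upsilon(0,\varepsilon,\Psi)=y_*$.

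Let $\hat{\mathbf R}(z,\varepsilon,\Psi)$ be the restriction of $\mathbf R$ to the graph. Put $\upsilon=(e^\varepsilon-1)/\chi$ and

$$\Phi^{\varepsilon,\Psi}(X)=\frac1\varepsilon\hat{\mathbf R}(\upsilon X,\varepsilon,\Psi)=\Phi(0)+\frac\upsilon\varepsilon\int_0^1\partial_z\hat{\mathbf R}(s\upsilon X,\varepsilon,\Psi)X\,ds.$$

This is a $C^1$ function of $(X,\varepsilon,\Psi)$, also at $\varepsilon=0$, where it equals $\Phi(0)+J_\Psi X/\chi$. Consider the equations

$$\Phi^{\varepsilon,\Psi}_l(\mathbf e_j)=M_{lj}\qquad(0\le l\le S,\ 1\le j\le S). \tag{17}$$

They hold at $(0,\Psi_*)$, and their derivative with respect to $\Psi$ is surjective there, by Proposition 3. Hence they have solutions $\Psi(\varepsilon)\to\Psi_*$. Fix a small $\varepsilon\in(0,\vartheta]$, with $e^\varepsilon$ rational, such that every component of $\Phi^{\varepsilon,\Psi}-\Phi$ is $\vartheta$-Lipschitz on $\|X\|_1\le2$ for all $\Psi$ near $\Psi(\varepsilon)$.

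Since $M_{jj}=0$, equations (17) say exactly that, for every $j$, the cycle map has a fixed point $(y,\upsilon\mathbf e_j)$, with $y$ in a given small ball around $y_*$, at which $e^{\mathbf R_l}=e^{\varepsilon M_{lj}}$ for all $l$. This is a semialgebraic condition on $\Psi$ with algebraic coefficients. By the Tarski–Seidenberg principle, the algebraic points are dense in any set defined in this way [5, Chapter 5]. So we may take $\Psi$ algebraic. The Gram–Schmidt process then gives an orthonormal basis in which $A$ has algebraic entries.

Equations (3) now hold, with $\psi_l(t)$ equal to the sum of two terms. The first is $(\Phi^{\varepsilon,\Psi}_l-\Phi_l)(X(t))$. By (17), its modulus is at most $\vartheta\min_j\|X(t)-\mathbf e_j\|_1$. The second is bounded by a constant multiple of the distance from the graph, which decreases geometrically. Thus (4) holds if the initial state is close enough to the point $(\bar c,\bar\rho,\upsilon\bar X)$ of the graph.

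Choose an algebraic $\rho_0$ close enough to $\bar\rho$, and divide $A$ by $\rho_0-\zeta$. Multiplying all the steplengths by the same number leaves the residuals unchanged and gives $\sigma_0=1$. Finally, if $\|X(t)\|_1\le2$ for all $t$, the vectors $v^k$ are bounded and the numbers $\rho_k$ are small. This gives the last assertions. □

## 5 Undecidability results

In Theorem 1 we prove that the size of the residual follows the computation of any given machine.

**Theorem 1.** *For every counter machine with marked states there exist a matrix $A$, with real algebraic entries and with $A+A^t$ positive definite, and a computable map $N\mapsto b_N\in\mathbb Q^n$, such that iteration (2) for $Ax=b_N$, with $x_0=0$ and $\sigma_0=1$, behaves as follows.*

1. *If, on input $N$, the machine eventually stays in marked states, then $x_k$ converges R-linearly to $A^{-1}b_N$.*
2. *If it eventually stays in unmarked states, then $\liminf_k\|r_k\|^{1/k}>1$.*
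3. *Otherwise, $\liminf_k\|r_k\|=0$ and $\limsup_k\|r_k\|=\infty$.*

*All the steplengths lie in $[1/2,2]$. The same conclusions hold for every $b$ in an open cone that contains $b_N$.*

*Proof.* Take $M$, $L$ and $h\to j$ from Proposition 1, and $C$, $\vartheta$ from Proposition 2. Apply Proposition 4 with $\bar X=0.45\,\mathbf e_h+0.55\,\mathbf e_j$. Fix an open rational box around $(\bar c,\upsilon\bar X)$ in which that proposition applies. Choose $\Delta$ large, and let $(h,j,u)$ and $B_0$ be computed from $N$ as in Proposition 1.

Consider the vectors $r_0=-b$ such that $w_0\ne0$, $v^0$ lies in the box, and $X(0)$ satisfies (8). They form an open cone. It is nonempty when $\Delta$ is large, since then the coordinates $X_l(0)$, $l\ne h,j$, are small. The cone is defined by strict inequalities between computable quantities. So a search through $\mathbb Q^n$ finds a point $-b_N$ in it.

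For every $r_0$ in the cone, Propositions 2 and 4 apply. Suppose that iteration $k$ belongs to round $p$ of the resulting run. Adding (9) over the phases, we obtain

$$k=O(B_p),\qquad\log(\|r_k\|/\|r_0\|)=o_k+O(p+1), \tag{18}$$

where $o_k$ is the output at some time in round $p$. If $k$ is the last iteration of the round, this time can be taken to be the end of the round. The constants do not depend on $N$. Since $B_p=40^pB_0$, the three conclusions follow from item 3 of Proposition 1. □

Fix an effective enumeration of programs. We apply Theorem 1 to one machine that acts as follows.

- On input $3e$, it simulates program $e$ in unmarked states. If the program halts, the machine remains in a marked state.
- On input $3e+1$, it does the same with the roles of marked and unmarked states exchanged.
- On input $3e+2$, it enumerates, in marked states, the inputs on which program $e$ halts. It visits an unmarked state whenever it finds a new one.

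The initial decoding of the input is done in marked states. Let $A_*$ be the resulting matrix.

**Corollary 1.** *No algorithm decides, given a rational vector $b$, whether iteration (2) converges for $A_*x=b$. This remains true under the promise that the iteration either converges R-linearly or diverges exponentially.*

*Proof.* For $b=b_{3e}$ the promise holds, and the iteration converges if and only if program $e$ halts. □

**Corollary 2.** *The set of rational vectors $b$ for which iteration (2) converges for $A_*x=b$ is $\Sigma^0_2$-hard. In particular, neither this set nor its complement is recursively enumerable.*

*Proof.* For $b=b_{3e+2}$, the iteration converges if and only if program $e$ halts on finitely many inputs. The set of such $e$ is $\Sigma^0_2$-complete [19, Chapter IV]. □

Finally, consider DF-SANE with the parameters used in [12, Section 4]. The first trial point $x_k-\sigma_kF(x_k)$ is accepted if

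$$\|F(x_k-\sigma_kF(x_k))\|^2\le\max_{0\le j\le\min\{k,9\}}\|F(x_{k-j})\|^2+\frac{\|F(x_0)\|}{(1+k)^2}-10^{-4}\|F(x_k)\|^2. \tag{19}$$

Its safeguards leave steplengths in $[1/2,2]$ unchanged.

**Corollary 3.** *No algorithm decides, given a rational vector $b$, whether DF-SANE, applied in exact arithmetic to $A_*x=b$ from $x_0=0$, ever rejects a trial point.*

*Proof.* Take $N=3e+1$. If program $e$ does not halt, then $\varsigma_p=-1$ for all $p$. By (18) and Proposition 1, the undamped iteration satisfies $\|r_k\|\le2^{C'B_0}q^k\|r_0\|$, where the integer $C'$ and the rational $q<1$ do not depend on $e$.

So we can compute from $e$ a small positive rational multiple $b$ of $b_N$ for which this bound implies $\|r_{k+1}\|^2\le\|r_0\|/(1+k)^2$ for all $k$. For this $b$, (19) always holds if the program does not halt.

If the program halts, the undamped residuals are unbounded. But a sequence that always satisfies (19) has bounded residuals. Hence some trial point is rejected. □

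## 6 Conclusions

For the spectral residual method with the steplength of [12], in exact arithmetic, we proved the following.

1. Every counter machine can be simulated on a linear system whose matrix has algebraic entries and a positive definite symmetric part.
2. For one such matrix, convergence is an undecidable property of the rational right-hand side. Neither convergence nor its failure can always be confirmed by a finite computation.
3. For the same matrix, it is undecidable whether the line search of DF-SANE is ever needed.

These mappings $F$ are strictly monotone and have bounded level sets, so they belong to the most favorable class in the theory of [12]. With its line search, DF-SANE solves every one of these systems. Without the line search, the outcome can depend on any halting problem. Thus the nonsymmetric linear case has no complete effective convergence theory: every decidable sufficient condition on $(A,b)$ must omit some convergent instances.

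The results have limits. The matrix $A_*$ is large, and it is tuned to satisfy the exact equations (17). The behavior persists under small changes of $b$, whose admissible size depends on the input, but we do not claim that it persists under changes of $A$ or under rounding errors. We do not know whether the entries of $A_*$ can be taken rational. We also leave open whether one can decide, given $A$, if the method converges for *every* right-hand side.
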